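# Regular Estimation of Non-differentiable Functionals in Stable Experiments

Claude

*Autonomous unpublished manuscript*

## Summary

Under local asymptotic normality a functional has a regular estimator only if it is locally linear. It is shown that, among the translation invariant, stable limit experiments with a real parameter, the Gaussian shift is the only one with this property. Functionals with a corner, such as the absolute value, have regular estimators if and only if some test has a V-shaped power function near the corner. This is always so if the rate of convergence is a power of $n$ larger than one. For densities with jumps or cusps all regularly estimable functionals are determined.

*Key words:* Differentiable functional; Equivariance in law; Limit experiment; Regular estimator; Stable experiment.

## 1 Introduction

The subject of this paper is the existence of regular estimators outside the Gaussian domain. Van der Vaart (1991a, §§ 4–5) matches every regular sequence of statistics with a randomized estimator $T$ in the limit experiment such that

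$$\mathscr L_h(T-\kappa(h))=L,\quad\text{every }h.\tag{1.1}$$

Here $\kappa$ (his $\kappa'$) is the local limit of the functional to be estimated. His representation theorem allows $\kappa$ to be any map. Linearity is mentioned as the usual case and is assumed for the convolution theorem, while several of his examples of limit experiments are far from Gaussian. This suggests a question that precedes the convolution theorem: for which $\kappa$ does (1.1) have a solution at all?

In a Gaussian limit the answer is restrictive. Van der Vaart (1991b) derives differentiability of a functional from the existence of a regular estimator. Hirano & Porter (2012) show that a directionally differentiable, non-differentiable functional has no regular, locally asymptotically unbiased or quantile unbiased estimator. Bei & Navjeevan (2026) prove a similar impossibility under first-order degeneracy, where the limit functional is smooth but non-linear.

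A small example shows that other experiments behave differently. Let $X=h+V$ be observed, with $V$ standard exponential, and let $V'$ be an independent copy of $V$. Put

$$T=\operatorname{sgn}(X)\,(X-V').\tag{1.2}$$

If $h\ge0$, then $T-|h|=V-V'$. If $h<0$, then $T=V'-X$ on $\{X<0\}$, while given $X>0$ the variable $T=X-V'$ is symmetric, by lack of memory. Hence $T$ is distributed as $V'-X=|h|+V'-V$. Thus $T-|h|$ has the Laplace distribution for every $h$.

We study the question for all translation invariant, stable experiments on the line. These are the experiments that typically arise as limits of one-parameter models for independent, identically distributed observations, with rate of convergence $n^{1/\alpha}$, $0<\alpha\le2$. The first result is that *regularity forces linearity only in the Gaussian shift*. The second gives a necessary and sufficient condition for regular estimability of a *corner*, such as $|h|$ or $h\vee0$. Up to logarithmic factors, the matter is decided by whether $\|P_\delta-2P_0+P_{-\delta}\|$ is large or small compared to $\delta$. For the classical non-regular models the outcome is as follows.

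| Density | Exponent | Regularly estimable |
|---|---|---|
| with jumps | $\alpha=1$ | exactly the Lipschitz functionals |
| with a cusp | $1<\alpha<2$ | exactly a local Sobolev class, which contains the corners |
| Weibull or gamma location | $0<\alpha<2$ | corners if and only if $\alpha\le1$ |

The estimators constructed are also unbiased, and can be shifted to be quantile unbiased. So all three impossibilities of the Gaussian case disappear together.

Stable experiments are described in § 2, and the main theorems are stated in § 3. They are carried over to sequences of statistics in § 4 and applied to examples in § 5. Section 6 contains the analytic tools, and §§ 7–8 the proofs of the main theorems.

For measures, $\|\cdot\|$ is the total variation norm. The set of four times continuously differentiable functions $\zeta:\mathbb R\to\mathbb C$ that vanish outside $[-1,1]$ is denoted by $\mathscr D$, and $\|\zeta\|_{(4)}=\max_{i\le4}\|\zeta^{(i)}\|_\infty$. 'Smooth' means infinitely differentiable. We fix a smooth, even $\Phi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. The positive constants $c$ and $C$ may depend on the experiment and the functional, and may change from line to line.

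## 2 Stable Experiments

Let $\mathscr E=(\mathscr X,\mathscr B,P_h:h\in\mathbb R)$, and put $\mathscr E_t=(P_{th}:h\in\mathbb R)$ for $t>0$. Write $\sim$ for equivalence of experiments and $\otimes$ for independent observation with a common parameter. Call $\mathscr E$ *$\alpha$-stable*, where $\alpha>0$, if

$$h\mapsto P_h\text{ is continuous in norm and not constant},\tag{2.1}$$

$$(P_{h+a}:h\in\mathbb R)\sim\mathscr E,\quad\text{every }a\in\mathbb R,\tag{2.2}$$

$$\mathscr E_{t_1}\otimes\mathscr E_{t_2}\sim\mathscr E_t\quad\text{whenever }t_1^\alpha+t_2^\alpha=t^\alpha.\tag{2.3}$$

Then every $\mathscr E_t$ is $\alpha$-stable too. Throughout $\tau=2^{-1/\alpha}$, so that $\mathscr E\sim\mathscr E_\tau\otimes\mathscr E_\tau$.

For a limit of experiments $(Q^n_{\theta+hn^{-1/\alpha}}:h\in\mathbb R)$, condition (2.3) reflects that a sample can be split in two. Condition (2.2) holds in location models, and under mild conditions at almost every $\theta$ in general. See Le Cam (1973) and Strasser (1985).

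By (2.1) there are jointly measurable densities $p_h(x)$ with respect to a probability measure $\mu$. The affinity between $P_0$ and $P_t$ is continuous and, by (2.3), multiplicative as a function of $t^\alpha$. Hence for some $b>0$

$$\int\sqrt{p_hp_{h'}}\,d\mu=e^{-b|h-h'|^\alpha},\qquad\|P_h-P_{h'}\|^2\le8b|h-h'|^\alpha.\tag{2.4}$$

The triangle inequality for the Hellinger distance shows that $\alpha\le2$.

Call $\kappa:\mathbb R\to\mathbb R$ *regularly estimable* if (1.1) holds for some randomized estimator $T$ and some probability measure $L$, the *error law*. Theorem 3.1 of van der Vaart (1991a), applied to a constant sequence, shows that equivalent dominated experiments have the same regularly estimable functionals and error laws. By his Lemma 9.1 a randomized estimator may be specified by a Markov kernel.

Our main tool is a norm on the means of bounded statistics. For $f:\mathbb R\to\mathbb C$ let

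$$\|f\|_{\mathscr E}=\inf\{\|g\|_\infty:E_hg=f(h)\text{ for every }h\},$$

with $\inf\emptyset=\infty$. By the Hahn–Banach theorem in $L_1(\mu)$, a finite infimum is attained, and

$$\|f\|_{\mathscr E}=\sup\Big\{\Big|\sum c_if(h_i)\Big|:\Big\|\sum c_iP_{h_i}\Big\|\le1\Big\},$$

the sums being finite. So the norm depends only on the equivalence class of $\mathscr E$, and its triangle inequality extends to pointwise convergent series and integrals. Clearly $\|f(t\,\cdot)\|_{\mathscr E_t}=\|f\|_{\mathscr E}$. Ignoring one of two independent observations, or multiplying statistics based on them, one obtains from (2.2)–(2.3) that

$$\|f(t\cdot+a)\|_{\mathscr E}\le\|f\|_{\mathscr E},\quad0<t\le1,\ a\in\mathbb R,\tag{2.5}$$

$$\|f_1f_2\|_{\mathscr E_t}\le\|f_1\|_{\mathscr E_{\tau t}}\|f_2\|_{\mathscr E_{\tau t}}.\tag{2.6}$$

LEMMA 2.1. *If $\kappa$ is regularly estimable, then there is an $s_0>0$ such that $\|e^{is\kappa}\|_{\mathscr E}\le2$ for $|s|\le s_0$. Moreover, $1\wedge|\kappa(h)-\kappa(h')|\le C\|P_h-P_{h'}\|$.*

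*Proof.* Choose $s_0\le1$ such that the characteristic function of $L$ satisfies $|\hat L|\ge\frac12$ on $[-s_0,s_0]$. The statistic $E(e^{isT}\mid X)/\hat L(s)$ has mean $e^{is\kappa(h)}$. With $v=\kappa(h)-\kappa(h')$ and $s=s_0/(1\vee|v|)$, it follows that $\frac12|sv|\le|e^{isv}-1|\le2\|P_h-P_{h'}\|$. □

## 3 Main Theorems

In this section $\mathscr E$ is an $\alpha$-stable experiment.

THEOREM 3.1. *If $\alpha=2$, then $\mathscr E$ is equivalent to a Gaussian shift experiment, and the regularly estimable functionals are the affine ones. If $\alpha<2$, then every $\kappa$ with bounded, continuous derivatives of orders one to four is regularly estimable.*

The first assertion is in essence known and is included for contrast.

If a fixed function of the original parameter has different one-sided derivatives at $\theta$, then its local limit is a *corner*:

$$\kappa(h)=a_1h+a_2|h|,\quad a_2\ne0.$$

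Define

$$\omega(\delta)=\|P_\delta-2P_0+P_{-\delta}\|.$$

THEOREM 3.2. *The following statements are equivalent:*

(a) *some corner is regularly estimable;*

(b) *every corner is regularly estimable;*

(c) *some test has power function $\pi_0+\pi_1|h|$ in a neighbourhood of $0$, with $\pi_1\neq0$.*

*They are false if $\liminf_{\delta\downarrow0}\omega(\delta)/\delta=0$. They are true if*

$$\int_0^1\frac{\log(1/\delta)}{\omega(\delta)}\,d\delta<\infty,\tag{3.1}$$

*and in particular whenever $\alpha<1$.*

Condition (3.1) holds if $\omega(\delta)\ge c\,\delta\log^3(1/\delta)$ near zero. In the logarithmic range not covered by the two conditions on $\omega$, one has to check (c) directly.

The positive assertions rest on the following theorem, which assembles a regular estimator from bounded, unbiased estimators of compactly supported functions.

THEOREM 3.3. *Let $\sup_{|h-h'|\le1}|\kappa(h)-\kappa(h')|<\infty$. Suppose that for some $C$ and $N$*

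$$\|\zeta(\cdot-k)e^{is\kappa}\|_{\mathscr E_\tau}\le C(1+|s|)^N\|\zeta\|_{(4)},\quad\text{every }\zeta\in\mathscr D,\ k\in\mathbb Z,\ s\in\mathbb R.\tag{3.2}$$

*Then $\kappa$ is regularly estimable, with an error law that has a positive, symmetric density and finite variance.*

*Note.* Every existence statement in Theorems 3.1, 3.2 and 5.1–5.3 with $\alpha<2$ is proved through Theorem 3.3. The estimators are therefore unbiased, and subtracting a quantile of $L$ makes them quantile unbiased at the corresponding level. No efficiency is claimed for them.

## 4 Sequences of Statistics

Let experiments $(P_{n,h}:h\in\mathbb R)$ converge to an experiment $\mathscr E$ that satisfies (2.1). Suppose that real functionals $\kappa_n$ and numbers $R_n>0$ satisfy

$$R_n(\kappa_n(P_{n,h})-\kappa_n(P_{n,0}))\to\kappa(h)-\kappa(0),\quad\text{every }h.$$

A sequence of possibly randomized statistics $T_n$ is *regular* with limit $L$ if $R_n(T_n-\kappa_n(P_{n,h}))$ converges in law to $L$ under every $h$.

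THEOREM 4.1. *A regular sequence with limit $L$ exists if and only if $\kappa$ is regularly estimable in $\mathscr E$ with error law $L$.*

*Proof.* Necessity is Theorem 4.1 of van der Vaart (1991a), after adjoining the randomization to the observation.

The converse is a standard argument. Let $T$ satisfy (1.1). On a finite parameter set, convergence of experiments implies convergence in deficiency distance (Le Cam, 1972, 1986). By diagonalization there are thus randomized statistics $S_n$ with $\|\mathscr L_{h'}(S_n)-\mathscr L_{h'}(T)\|\to0$ for every rational $h'$. Since $\|P_{n,h}-P_{n,h'}\|\to\|P_h-P_{h'}\|$, for every real $h$

$$\limsup_n\|\mathscr L_h(S_n)-\mathscr L_h(T)\|\le2\|P_h-P_{h'}\|.$$

Let $h'\to h$, and take $T_n=\kappa_n(P_{n,0})+(S_n-\kappa(0))/R_n$. □

## 5 Three Examples

### 5.1 Jumps

For a location family with jumps, the limit experiment consists of finitely many independent Poisson processes on $\mathbb R$ (van der Vaart, 1991a, § 8.7). The $i$th has intensity $\lambda_i^-\ge0$ to the left of $h$ and $\lambda_i^+\ge0$ to the right. Assume that $\Delta=\lambda_1^+-\lambda_1^-\ne0$. A single process with $\lambda_1^-=0$ gives the exponential shift.

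A coupling shows that $\|P_h-P_{h'}\|\le C|h-h'|$. Rescaling time turns $\mathscr E_t$ into the experiment with intensities $t\lambda_i^\pm$, and the superposition of processes with proportional intensities is sufficient. Thus $\mathscr E$ is 1-stable.

THEOREM 5.1. *In this experiment $\kappa$ is regularly estimable if and only if it is Lipschitz.*

*Proof.* Necessity follows from Lemma 2.1.

For sufficiency let $I=[k-1,k+1]$ and $\varepsilon=\frac14\wedge\frac12|\Delta|$. Let $f(h)=\int_{-\infty}^hf'$, where $0\le f'\le\varepsilon1_I$. Put $F=1+\operatorname{sgn}(\Delta)f\ge\frac12$ and $\varphi=F'/(\Delta F)$, so that $0\le\varphi\le1_I$. With the product taken over the points $x$ of the first process,

$$E_h\prod_x(1-\varphi(x))=\exp\Big(-\lambda_1^+\!\int\varphi+\Delta\int_{-\infty}^h\varphi\Big)=e^{-\lambda_1^+\int\varphi}\,F(h).$$

Hence $\|f\|_{\mathscr E}\le1+e^{2\lambda_1^+}$. A real function that vanishes outside $I$ and has Lipschitz constant $\varepsilon$ is a difference of two such $f$. So for any function vanishing outside $I$, the norm is at most $C$ times the Lipschitz constant. The same is true in $\mathscr E_\tau$. For Lipschitz $\kappa$ this gives (3.2) with $N=1$. □

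*Note.* The estimator (1.2) is optimal. In the exponential shift $P_{h'}\le e^{h'-h}P_h$ for $h<h'$. Using this for positive and for negative parameters, one sees that every error law for $|h|$ satisfies $L(A+v)\ge e^{-|v|}L(A)$ for all Borel sets $A$ and all $v$. Taking $A$ to be the two closed half-lines at 0 gives $L(|y|\ge v)\ge e^{-v}$ for $v>0$. The Laplace distribution attains this bound for every $v$.

*Note.* It matters that the parameter is real. In the product of two exponential shifts, with parameter $(h_1,h_2)$, the functional $h_1\vee h_2$ is not regularly estimable. Indeed, the mixed difference of $e^{is(h_1\vee h_2)}$ over $\{0,\delta\}^2$ equals $1-e^{is\delta}$, while that of the mean of a bounded statistic is $O(\delta^2)$. For unbiased estimation of a maximum, compare Blumenthal & Cohen (1968).

### 5.2 Cusps

Let $0<\alpha<2$ and

$$\frac{dP_h}{dP_0}=\exp\big(B(h)-\tfrac12|h|^\alpha\big),$$

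where under $P_0$ the process $B$ is fractional Brownian motion, with $B(0)=0$ and $E_0(B(h)-B(h'))^2=|h-h'|^\alpha$. This experiment is $\alpha$-stable. For $1<\alpha<2$ it is the limit for a density with a cusp (Prakasa Rao, 1968). For $\alpha=1$ it describes a change point in white noise (Ibragimov & Has'minskii, 1981, Ch. VII).

Let $H^\gamma$ be the $L_2$-Sobolev space on $\mathbb R$ of order $\gamma=\frac12(1+\alpha)$, with norm $\|\cdot\|_\gamma$.

THEOREM 5.2. *In this experiment $\kappa$ is regularly estimable if and only if*

$$\sup_a\|(\kappa(a+\cdot)-\kappa(a))\Phi\|_\gamma<\infty.\tag{5.1}$$

*In particular every corner is regularly estimable.*

*Proof.* Since $\frac12<\gamma<\frac32$, the space $H^\gamma$ is an algebra, continuously embedded in the bounded functions. For real $u$ and smooth $F$ with $F(0)=0$,

$$\|F(u)\|_\gamma\le C(\|F'\|_\infty+\|F''\|_\infty)(\|u\|_\gamma+\|u\|_\gamma^2).\tag{5.2}$$

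This follows from Taylor's formula, the description of $H^\gamma$ by second differences, and the embedding $H^\gamma\subset B^{\gamma/2}_{4,4}$; see Runst & Sickel (1996) for these facts. We first show that, for smooth $\zeta$ of compact support,

$$c_\zeta\|\zeta f\|_\gamma\le\|f\|_{\mathscr E}\le C\|f\|_\gamma.\tag{5.3}$$

The increments of $B$ have spectral density proportional to $|\eta|^{-1-\alpha}$. So for real $f\in H^\gamma$ there is a $G$ in the Gaussian space of $B$ with $E_0GB(h)=f(h)-f(0)$ and variance $v\le C\|f\|_\gamma^2$. Under $P_h$ the variable $G+f(0)$ is $N(f(h),v)$. Hence $e^{v/2}\sin(G+f(0))$ has mean $\sin f(h)$. Apply this to $\arcsin f$, for $f$ of small norm, and use (5.2). By homogeneity the right inequality in (5.3) follows.

Next, $Z_h=e^{-|h|^\alpha/2}\,dP_h/dP_0$ satisfies $E_0Z_hZ_{h'}=e^{-|h-h'|^\alpha/2}$. The spectral density $m$ of this kernel is a symmetric stable density, so $m(\eta)\le C(1+|\eta|)^{-1-\alpha}$. If $f(h)=E_hg$, then

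$$e^{-|h|^\alpha/2}f(h)=E_0gZ_h=\int e^{i\eta h}\tilde g(\eta)m(\eta)\,d\eta$$

for some $\tilde g$ with $\int|\tilde g|^2m\le\|g\|_\infty^2$. This function has $H^\gamma$-norm at most $C\|g\|_\infty$. The left inequality follows if $\zeta$ vanishes near 0, and then in general by translation.

Suppose (5.1) holds, and let $u_a$ be the function appearing there. Then $\kappa$ has bounded oscillation on unit intervals. For $\zeta\in\mathscr D$,

$$\zeta e^{is\kappa(k+\cdot)}=e^{is\kappa(k)}\big(\zeta+\zeta(e^{isu_k}-1)\big).$$

The right inequality in (5.3) holds for $\mathscr E_\tau$ as well, because dilation is bounded on $H^\gamma$. Together with (5.2) this gives (3.2) with $N=2$.

Conversely, let $\kappa$ be regularly estimable. By Lemma 2.1 it is uniformly continuous. Fix $0<s\le s_0$ with $|s(\kappa(a+h)-\kappa(a))|\le\frac12$ for all $a$ and $|h|\le2$. The functions $f_a=\sin\big(s(\kappa(a+\cdot)-\kappa(a))\big)$ satisfy $\|f_a\|_{\mathscr E}\le2$. By (5.3) the functions $f_a\Phi(\cdot/2)$ are bounded in $H^\gamma$. Let $F$ be smooth, of compact support, and equal to $\arcsin$ on $[-\frac12,\frac12]$. Then $su_a=\Phi\,F(f_a\Phi(\cdot/2))$, and (5.1) follows from (5.2).

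For a corner the Fourier transforms of the $u_a$ are $O((1+|\eta|)^{-2})$ uniformly in $a$. This suffices since $\gamma<\frac32$. □

### 5.3 Weibull and Gamma Location Families

Let $0<\alpha<2$. Location families whose density starts from 0 like $x^{\alpha-1}$ lead to the observation of a Poisson process with intensity $m_h(x)=(x-h)^{\alpha-1}1_{x>h}$; compare Ibragimov & Has'minskii (1981, Ch. VI). The affinity of two such processes is

$$\exp\Big(-\tfrac12\int(\sqrt{m_h}-\sqrt{m_{h'}})^2\Big),\tag{5.4}$$

which is continuous. As in § 5.1, rescaling and superposition show that the experiment is $\alpha$-stable.

THEOREM 5.3. *In this experiment the corners are regularly estimable if and only if $\alpha\le1$.*

*Proof.* For $\alpha<1$ use Theorem 3.2, and for $\alpha=1$ Theorem 5.1.

Let $\alpha>1$ and $|h|<\frac12$, and split the process into its independent parts on $(-\infty,1]$ and $(1,\infty)$. On the first set $h\mapsto m_h$ is differentiable in $L_1$, because $m_0$ is locally absolutely continuous. Hence the law $e^{-\int m_h}\sum_jm_h^{\otimes j}/j!$ is differentiable in norm.

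On the second set (5.4) is a smooth function of $(h,h')$. A curve in Hilbert space with smooth inner products is differentiable. So the root densities are differentiable in $L_2$, and the densities in $L_1$.

It follows that $h\mapsto P_h$ is differentiable in norm at 0. Thus $\omega(\delta)=o(\delta)$, and Theorem 3.2 applies. □

For $1<\alpha<2$ the experiments of §§ 5.2 and 5.3 have the same rate and, up to a change of scale, the same Hellinger distances. Yet corners are regularly estimable in one and not in the other.

## 6 Means of Bounded Statistics

Throughout this section $\mathscr E$ is $\alpha$-stable with $\alpha<2$. We first show that at every scale the mean of some bounded statistic oscillates appreciably. We then use (2.5) to give this oscillation a prescribed shape.

Note that $\omega(\delta)$ is the supremum of $|f(\delta)-2f(0)+f(-\delta)|$ over real $f$ with $\|f\|_{\mathscr E}\le1$. By (2.5) it is nondecreasing. The first part of the next lemma is a discrete relative of Glaeser's (1963) inequality for square roots.

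LEMMA 6.1. *Let $\beta=1+\frac12\alpha$. For $0<\delta\le1$ and $R\ge1$,*

$$\omega(\delta)\ge c\,\delta^\alpha,\qquad\omega(R\delta)\le CR^\beta\omega(\delta).$$

*Proof.* Put $a_i=p_{i\delta}$ for $|i|\le n$, and let $\bar a_i$ interpolate linearly between $a_{-n}$ and $a_n$. Then $\bar a_i-a_i$ is a combination of the second differences $a_{j+1}-2a_j+a_{j-1}$, with nonnegative weights of sum $\frac12(n^2-i^2)$. Thus by (2.2)

$$\int(\sqrt{a_i}-\sqrt{\bar a_i})^2\,d\mu\le\int|a_i-\bar a_i|\,d\mu\le\tfrac12n^2\omega(\delta).$$

Since $\bar a_1-\bar a_0=(a_n-a_{-n})/(2n)$ and $\sqrt{a_n}+\sqrt{a_{-n}}\le2\sqrt{\bar a_0}$, we also have

$$|\sqrt{\bar a_1}-\sqrt{\bar a_0}|\le n^{-1}|\sqrt{a_n}-\sqrt{a_{-n}}|.$$

The Hellinger distance $d(\delta)=(2-2e^{-b\delta^\alpha})^{1/2}$ therefore satisfies

$$d(\delta)\le n^{-1}d(2n\delta)+n\sqrt{2\omega(\delta)}\le n^{-1}(2n)^{\alpha/2}d(\delta)+n\sqrt{2\omega(\delta)}.$$

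Because $\alpha<2$, one can fix $n$ with $n^{-1}(2n)^{\alpha/2}\le\frac12$. This gives the first inequality.

For the second put $D_\pm=P_{\pm\delta}-P_0$. By (2.3), $\omega(\delta/\tau)$ is the norm of

$$(D_++D_-)\otimes P_0+P_0\otimes(D_++D_-)+D_+\otimes D_++D_-\otimes D_-.$$

So (2.4) gives $\omega(\delta/\tau)\le2\omega(\delta)+16b\delta^\alpha$ for all $\delta>0$. By iteration and the first inequality, for $\delta\le1$,

$$\omega(2^{j/\alpha}\delta)\le2^j(\omega(\delta)+8bj\delta^\alpha)\le C2^j(1+j)\,\omega(\delta).$$

Conclude by monotonicity, using $\beta>\alpha$. □

Put $U(\xi)=(\Phi(\xi/2)-\Phi(\xi))1_{\xi>0}$, a smooth function that vanishes outside $[1,4]$. Define Schwartz functions $\phi$ and $u$ by $\int\phi(z)e^{i\xi z}dz=\Phi(\xi)$ and $\int u(z)e^{i\xi z}dz=U(\xi)$. Then $2\phi(2z)-\phi(z)=2\operatorname{Re}u(z)$. Set

$$\sigma(\lambda)=\sup\Big\{\Big|\int f(\lambda z)u(z)\,dz\Big|:\|f\|_{\mathscr E}\le1\Big\}.$$

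By (2.5) this is nondecreasing in $\lambda>0$.

LEMMA 6.2. *For $0<\lambda\le1$ one has $\sigma(\lambda)\ge c\,\omega(\lambda)/\log(2/\lambda)$.*

*Proof.* Let $f$ be real with $\|f\|_{\mathscr E}\le1$, and put $f_\lambda(h)=\int f(h+\lambda z)\phi(z)\,dz$. By (2.5), $\|f_{\lambda/2}-f_\lambda\|_\infty\le2\sigma(\lambda)$. By (2.4), $\|f-f_\lambda\|_\infty\le C\lambda^{\alpha/2}$. Telescoping over $J$ dyadic scales gives

$$\|f-f_\lambda\|_\infty\le2J\sigma(\lambda)+C2^{-J\alpha/2}.$$

Write $\lambda=R\delta$ with $R\ge1$. The function $\phi''$ is even and has integral zero. So by Lemma 6.1

$$\delta^2\|f_\lambda''\|_\infty\le R^{-2}\int\omega(R\delta|z|)\,|\phi''(z)|\,dz\le CR^{\beta-2}\omega(\delta).$$

Bound the second differences of $f-f_\lambda$ and of $f_\lambda$ by these two estimates, and take the supremum over $f$. This gives

$$\omega(\delta)\le8J\sigma(\lambda)+C2^{-J\alpha/2}+CR^{\beta-2}\omega(\delta),$$

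with $C$ independent of $J$, $R$ and $\lambda$. As $\beta<2$, we can fix $R$ so that the last term is at most $\omega(\delta)/3$. As $\omega(\delta)\ge c\delta^\alpha$, the middle term is at most $\omega(\delta)/3$ for some $J\le C\log(2/\lambda)$. Finally, $\omega(\lambda)\le C\omega(\delta)$ by Lemma 6.1. □

The next lemma is a form of Calderón's (1964) reproducing formula. Its use here resembles the minimality arguments for spaces invariant under translation and dilation; see Meyer (1992).

LEMMA 6.3. *Let $\Psi$ be continuously differentiable and vanish outside $[1,4]$, or outside $[-4,-1]$. Let $\psi(h)=\int\Psi(\eta)e^{i\eta h}d\eta$. Then*

$$\|\psi(\cdot/\lambda)\|_{\mathscr E}\le C\|\Psi'\|_\infty/\sigma(\lambda/4),\quad\text{every }\lambda>0.$$

*Proof.* By complex conjugation it suffices to treat $[1,4]$. For $t>0$ define $K(t,\cdot)$ by

$$\int K(t,a)e^{i\xi a}\,da=\xi\,\Psi(t\xi)\,U(\xi).$$

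It vanishes unless $\frac14\le t\le4$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\iint|K|\le C\|\Psi'\|_\infty$.

For every $h$, the integrable function $z\mapsto\int K(t,z-th)\,dt$ has Fourier transform

$$U(\xi)\int_0^\infty\xi\,\Psi(t\xi)e^{i\xi th}\,dt=U(\xi)\psi(h).$$

Hence it equals $\psi(h)u(z)$. Replace $h$ by $h/\lambda$ and integrate against $f(\lambda z/4)$, where $\|f\|_{\mathscr E}\le1$. The result is

$$\iint K(t,a)\,f\big(\tfrac14th+\tfrac14\lambda a\big)\,da\,dt=\psi(h/\lambda)\int f(\lambda z/4)u(z)\,dz.$$

By (2.5) the left side, as a function of $h$, has norm at most $\iint|K|$. Take the supremum over $f$. □

LEMMA 6.4. *One has $\|\zeta\|_{\mathscr E}\le C\|\zeta\|_{(4)}$ for $\zeta\in\mathscr D$. If (3.1) holds, then $\|e^{-|\cdot|}\|_{\mathscr E}<\infty$.*

*Proof.* Let $f(h)=\int F(\eta)e^{i\eta h}d\eta$, where $F$ is continuously differentiable and

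$$|F(\eta)|+|\eta F'(\eta)|\le A(1+|\eta|)^{-r}$$

for some $r>1$. The functions $U(\pm2^{-j}\eta)$, $j\in\mathbb Z$, form a partition of unity on $\eta\ne0$. Thus $f(h)=\sum_{j,\pm}\psi_{j,\pm}(2^jh)$, with

$$\Psi_{j,\pm}(\eta)=2^jF(2^j\eta)U(\pm\eta),\qquad\|\Psi_{j,\pm}'\|_\infty\le CA\,2^j(1+2^j)^{-r}.$$

Apply Lemma 6.3 to each term. For $j<0$ use the monotonicity of $\sigma$, and for $j\ge0$ use Lemmas 6.1 and 6.2. This gives

$$\|f\|_{\mathscr E}\le CA\Big(1+\sum_{j\ge0}\frac{(j+1)2^{j(1-r)}}{\omega(2^{-j})}\Big).$$

For $f=\zeta\in\mathscr D$ one may take $r=3$ and $A=C\|\zeta\|_{(4)}$. The series then converges since $\omega(2^{-j})\ge c2^{-j\alpha}$. For $f=e^{-|\cdot|}$ one has $F(\eta)=1/(\pi(1+\eta^2))$ and $r=2$. The series then converges by (3.1) and the monotonicity of $\omega$. □

## 7 Proof of Theorem 3.3

We need a preliminary estimator. It is a variant of Pitman's, and its tails are bounded in the manner of Ibragimov & Has'minskii (1981, Ch. I).

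LEMMA 7.1. *In an $\alpha$-stable experiment there is a randomized estimator $\hat h$ such that the law of $V=\hat h-h$ does not depend on $h$ and has moments of all orders.*

*Proof.* Under $P_h$ let $Y(v)=(p_{h+v}/p_h)^{1/2}(X)$. By (2.2) the finite dimensional laws of $Y$ do not depend on $h$. Moreover $Y(0)=1$, and by (2.4)

$$EY(v)=e^{-b|v|^\alpha},\qquad E(Y(v)-Y(v'))^2\le2b|v-v'|^\alpha.$$

So $S=\int Y(v)\,dv$ is almost surely finite. It is almost surely positive, because

$$P(S\le\tfrac12\delta)\le P\Big(\int_0^\delta|Y-1|\ge\tfrac12\delta\Big)\le C\delta^{\alpha/2}.$$

Draw $\hat h$ from the density proportional to $v\mapsto\sqrt{p_v(X)}$. Given $X$, the error $V$ has density $Y/S$. Integrals of $Y$ over intervals are limits in mean of Riemann sums, so the law of $V$ does not depend on $h$. Finally,

$$P(|V|>R)\le C\delta^{\alpha/2}+2\delta^{-1}\int_{|v|>R}e^{-b|v|^\alpha}dv.$$

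Take $\delta$ equal to the square root of the last integral. □

We may work in $\mathscr E_\tau\otimes\mathscr E_\tau$, with observation $(X_1,X_2)$. The first component is used to locate $h$ roughly. The second is used to build a signed density with exactly the right expectation. Added noise then makes this density positive.

(i) *Localization.* Let $\hat h=h+V$ be the estimator of Lemma 7.1 based on $X_1$. Take a smooth, even $\chi\ge0$ that vanishes outside $[-1,1]$ and satisfies $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. Then $\int\chi=1$. Put

$$w=\frac1{2m+1}\sum_{|j|\le m}\chi(\cdot-j),\qquad W(h)=Ew(h+V),$$

with $m$ so large that $W>0$ on $[-1,1]$. The integer translates of $w$ sum to one, and so do those of $W$. Since $V$ has all moments, $W$ and its derivatives decrease faster than any power. Hence $\zeta=\chi/W$ and $\zeta_j=\zeta\,W(\cdot-j)$ belong to $\mathscr D$, and $\|\zeta_j\|_{(4)}$ decreases faster than any power of $|j|$.

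(ii) *A signed density.* Let $e_h(y)=\chi(y-\kappa(h))$. Let $D$ be the supremum in the statement of the theorem, and put $A=D+2$ and $I_k=[\kappa(k)-A,\kappa(k)+A]$. The $2A$-periodic extension of $\chi$ has a Fourier series $\sum_nc_ne^{-is_ny}$, with $s_n=\pi n/A$ and rapidly decreasing $c_n$. For $|h-k|\le1$ and all $y$,

$$e_h(y)-e_k(y)=1_{I_k}(y)\sum_{n\ne0}c_ne^{-is_ny}\big(e^{is_n\kappa(h)}-e^{is_n\kappa(k)}\big).\tag{7.1}$$

By (3.2) there are statistics $g_{k,n}$ and real statistics $G_{k,j}$, based on $X_2$, such that

$$E_hg_{k,n}=\zeta(h-k)\big(e^{is_n\kappa(h)}-e^{is_n\kappa(k)}\big),\qquad|g_{k,n}|\le C(1+|n|)^N,$$

$$E_hG_{k,j}=\zeta_j(h-k),\qquad|G_{k,j}|\le C\|\zeta_j\|_{(4)}.$$

Define

$$\nu_k(y)=e_k(y)+1_{I_k}(y)\operatorname{Re}\sum_{n\ne0}c_ne^{-is_ny}g_{k,n}+\sum_jG_{k,j}\big(e_k(y)-e_{k+j}(y)\big),$$

$$\nu(y)=\sum_kw(\hat h-k)\,\nu_k(y).$$

The series converge absolutely and uniformly. The second and third terms of $\nu_k$ integrate to zero. Also $|\kappa(k+j)-\kappa(k)|\le D|j|$, and only those $k$ with $|k-\hat h|\le m+1$ contribute to $\nu$. So with $y_0=\kappa(\lfloor\hat h\rfloor)$, for a constant $C_0$ and at every sample point,

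$$\int\nu(y)\,dy=1,\qquad\int(1+|y-y_0|)^5|\nu(y)|\,dy\le C_0.\tag{7.2}$$

By independence, (7.1) and the identity $W\zeta=\chi$,

$$E_h\nu=\sum_kW(h-k)e_k+\sum_k\chi(h-k)(e_h-e_k)+\sum_{k,j}\chi(h-k)W(h-k-j)(e_k-e_{k+j}).$$

The last sum equals $\sum_k\chi(h-k)e_k-\sum_kW(h-k)e_k$. Therefore

$$E_h\nu(y)=\chi(y-\kappa(h)),\quad\text{every }h,\ y.\tag{7.3}$$

(iii) *Positivity.* Let $q(y)=(2/\pi)(1+y^2)^{-2}$ and $q_M(y)=q(y/M)/M$. One has $|q'|\le2q$ and $q(y-v)\le4(1+v^2)^2q(y)$. Hence for $M\ge1$

$$|q_M(y-v)-q_M(y)|\le8M^{-1}(1+|v|)^5q_M(y).$$

Together with (7.2) this yields

$$|\nu*q_M(y)-q_M(y-y_0)|\le8C_0M^{-1}q_M(y-y_0).$$

For $M\ge8C_0$ the function $\nu*q_M$ is thus a probability density at every sample point. Draw $T$ from it. By (7.3) and Fubini's theorem, $T-\kappa(h)$ has density $\chi*q_M$ under every $h$. This density is positive and symmetric and has finite variance. □

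## 8 Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Let $\alpha<2$ and let $\kappa$ be as stated. For $\zeta\in\mathscr D$ the function $\zeta e^{is\kappa(k+\cdot)}$ lies in $\mathscr D$, and its $\|\cdot\|_{(4)}$-norm is at most $C(1+|s|)^4\|\zeta\|_{(4)}$. Lemma 6.4 for $\mathscr E_\tau$ and (2.5) give (3.2), and Theorem 3.3 applies.

Let $\alpha=2$. By (2.4) the inner product of $(\sqrt{p_h}-\sqrt{p_0})/h$ and $(\sqrt{p_{h'}}-\sqrt{p_0})/h'$ tends to $2b$ as $h,h'\to0$. So these quotients converge in $L_2(\mu)$. On $\{p_0=0\}$ they have the sign of $h$, and hence the limit vanishes there. Thus $\mathscr E$ is differentiable in quadratic mean, with Fisher information $8b$. The $n$-fold products of $\mathscr E_{1/\sqrt n}$ then converge to the Gaussian shift $(N(h,1/(8b)):h\in\mathbb R)$; see van der Vaart (1991a, § 8.1). By (2.3) each product is equivalent to $\mathscr E$, and therefore so is the limit.

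Affine functionals are clearly regularly estimable in this experiment. Conversely, let $\kappa$ be regularly estimable. By Lemma 2.1 the functions $e^{\pm is_0\kappa}$ are means of bounded statistics. They extend to entire functions $F_\pm$ with $|F_\pm(z)|\le2e^{4b(\operatorname{Im}z)^2}$ and $F_+F_-=1$. By Hadamard's theorem $F_+=e^{iQ}$ for a polynomial $Q$ of degree at most two, which is real on $\mathbb R$. Since $F_+$ is bounded on the line $\operatorname{Im}z=1$, the degree is at most one. As $\kappa$ is continuous, $s_0\kappa-Q$ is constant. □

*Proof of Theorem 3.2.* If $\alpha=2$, then (a) and (b) fail by Theorem 3.1, (c) fails because power functions are analytic, and (3.1) fails because $\omega(\delta)=O(\delta^2)$. So let $\alpha<2$, and consider the statement

(d) there is an $f$ with $\|f\|_{\mathscr E}<\infty$ that equals $f_1(h)+|h|f_2(h)$ near 0, where $f_1$ and $f_2$ are smooth and $f_2(0)\ne0$.

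Clearly (c) implies (d). For a corner,

$$e^{is\kappa(h)}=e^{isa_1h}\cos(sa_2h)+|h|\;ie^{isa_1h}\,\frac{\sin(sa_2h)}h.\tag{8.1}$$

Hence (a) implies (d), by Lemma 2.1. Since $e^{-|h|}=\cosh h-|h|(\sinh h)/h$, condition (3.1) implies (d) too, by Lemma 6.4.

Assume (d). We claim that for every $t>0$

$$\big\||\cdot|\,\zeta\big\|_{\mathscr E_t}\le C_t\|\zeta\|_{(4)},\quad\text{every }\zeta\in\mathscr D.\tag{8.2}$$

Choose $0<\varepsilon\le\tau t$ so small that the representation of $f$ holds on $[-2\varepsilon,2\varepsilon]$, with $f_2\ne0$ there. Then $\|f(\varepsilon\,\cdot)\|_{\mathscr E_{\tau t}}\le\|f\|_{\mathscr E}$ by (2.5). With $\tilde\zeta=\zeta/(\varepsilon f_2(\varepsilon\,\cdot))\in\mathscr D$,

$$|h|\,\zeta(h)=\tilde\zeta(h)f(\varepsilon h)-\tilde\zeta(h)f_1(\varepsilon h).$$

Now (8.2) follows from (2.6) and Lemma 6.4, applied to $\mathscr E_{\tau t}$ and $\mathscr E_t$.

Take $t=1$ and a real $\zeta$ that equals 1 near 0. By (8.2) some bounded real statistic $g$ has mean $|h|$ near 0. The test $\frac12+g/(2\|g\|_\infty)$ shows that (c) holds.

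To obtain (b) we verify (3.2) for an arbitrary corner. If $k\ne0$, then $\kappa$ is linear on $[k-1,k+1]$, and Lemma 6.4 suffices. If $k=0$, use (8.1). On $[-1,1]$ its two smooth coefficients and their first four derivatives are bounded by $C(1+|s|)^5$. So Lemma 6.4 and (8.2), with $t=\tau$, give (3.2) with $N=5$. Thus (b) holds by Theorem 3.3.

Since (b) implies (a), the statements (a)–(d) are equivalent, and they follow from (3.1). If $\alpha<1$, then (3.1) holds by Lemma 6.1. Finally, (c) implies that $\omega(\delta)\ge2|\pi_1|\delta$ for all small $\delta$. □

## References

Bei, X. & Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Blumenthal, S. & Cohen, A. (1968). Estimation of the larger translation parameter. *Ann. Math. Statist.* **39**, 502–516.

Calderón, A.P. (1964). Intermediate spaces and interpolation, the complex method. *Studia Math.* **24**, 113–190.

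Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13**, 203–210.

Hirano, K. & Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

Ibragimov, I.A. & Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Le Cam, L. (1972). Limits of experiments. In *Proc. 6th Berkeley Symp. Math. Statist. Prob.* **1**, pp. 245–261. Berkeley: University of California Press.

Le Cam, L. (1973). Sur les contraintes imposées par les passages à la limite usuels en statistique. *Bull. Int. Statist. Inst.* **45**, 169–177.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. New York: Springer.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge: Cambridge University Press.

Prakasa Rao, B.L.S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* **39**, 76–87.

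Runst, T. & Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. Berlin: Walter de Gruyter.

Strasser, H. (1985). Scale invariance of statistical experiments. *Probab. Math. Statist.* **5**, 1–20.

Vaart, A.W. van der (1991a). An asymptotic representation theorem. *Int. Statist. Rev.* **59**, 97–121.

Vaart, A.W. van der (1991b). On differentiable functionals. *Ann. Statist.* **19**, 178–204.

## Résumé

Parmi les expériences limites stables et invariantes par translation à paramètre réel, seule la translation gaussienne impose à toute fonctionnelle régulièrement estimable d'être affine. On donne une condition nécessaire et suffisante pour que la valeur absolue admette un estimateur régulier. On détermine aussi toutes les fonctionnelles régulièrement estimables lorsque la densité présente des sauts ou un point de rebroussement.
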